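\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usetikzlibrary{automata}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathcal R}
\newcommand{\T}{\mathcal T}
\newcommand{\PA}{\mathcal P}
\newcommand{\lang}{\mathcal L}
\newcommand{\Ltr}{\lang_n^{\mathsf{tr}}}
\newcommand{\Lkey}{\lang_n^{\mathsf{key}}}
\newcommand{\E}{\mathbb E}
\newcommand{\PSem}{\mathrm{PSem}}
\newcommand{\PSyn}{\mathrm{PSyn}}
\newcommand{\rot}{\mathsf r}
\newcommand{\swp}{\mathsf s}
\newcommand{\cut}{\mathsf c}
\newcommand{\mrk}{\mathsf m}

\title{On the Value of Knowing the MDP:\\ Good-for-MDPs Automata versus Randomised and Unambiguous Automata}
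\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nondeterminism of a good-for-MDPs (GfM) automaton is resolved by a strategy that knows the MDP. We ask how many states this knowledge saves.
We give GfM B\"uchi automata with $n+2$ states for which the smallest equivalent stochastically resolvable automaton has exactly $n!$ states, for arbitrary Muller conditions and resolvers with unbounded memory. The worst-case cost remains $2^{\Theta(n\log n)}$, as for determinisation, if the resolver only has to succeed with a fixed positive probability on each word of the language.
If it only has to succeed on finite Markov chains, the answer depends on its memory. With unbounded memory and one Rabin pair, quadratically many states always suffice. If memory is counted, the gap is exponential: there are GfM B\"uchi automata with $3n+6$ states such that a probabilistic automaton needs $2^{\Omega(n)}$ states even to tell the finite Markov chains that satisfy the language with probability $1$ from those that satisfy it with probability $0$.
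Unambiguous and limit-deterministic B\"uchi automata for these languages also need $2^{\Omega(n)}$ states. Together with a result of Schewe and Tang, this shows that GfM and unambiguous automata are each exponentially more succinct than the other.
\end{abstract}

\section{Introduction}

An automaton is good-for-MDPs (GfM) if its nondeterministic choices can be handed to the agent that controls a finite Markov decision process (MDP) without any loss of probability \cite{HPSSTW}. Schewe and Tang \cite{ST,STZ} showed that GfM B\"uchi automata are exponentially more succinct than good-for-games (GfG) B\"uchi automata, and that unambiguous automata are exponentially more succinct than GfM automata.

The agent has two advantages over the player who resolves a GfG automaton: the input does not react to her choices, and she knows the MDP that produces it. The automata that separate GfM from GfG in \cite{ST} only use the first. They guess where a pattern of bounded length begins and return to their initial state afterwards, so a fair coin can make all their choices.

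Automata that can be resolved in this blind way have since become a subject of their own. Henzinger, Prakash, and Thejaswini \cite{HPT} introduced \emph{stochastically resolvable} automata, where one randomised resolver succeeds almost surely on every word of the language. Paul et al.\ \cite{PPSTTY} studied memoryless resolvers that succeed with probability at least $\lambda$. Probabilistic automata that accept each word with probability $0$ or $1$ are used to analyse Markov chains and MDPs \cite{LPST,WDLST}, and the canonical layered automata of Casares, L\"oding, and Walukiewicz are of this kind \cite{CLW}. All of these work without knowing the MDP. Does the second advantage then save any states, or can every GfM automaton be replaced by a blind one of similar size?

We show that knowing the MDP can save as much as determinisation costs, and we identify a setting in which it saves little. The table gives the worst-case size of an automaton that is equivalent to a GfM B\"uchi automaton with $n$ states and has a resolver that sees only the input letters. Arbitrary Muller conditions are allowed.

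\begin{center}
\begin{tabular}{l|c|c}
the resolver succeeds almost surely & states & states $\times$ resolver memory\\ \hline
on every word of the language & $2^{\Theta(n\log n)}$ & $2^{\Theta(n\log n)}$\\
on those words, as drawn by any finite Markov chain & $O(n^2)$ & $2^{\Omega(n)}$
\end{tabular}
\end{center}

For the first row, we construct GfM automata $\T_n$ with $n+2$ states and show that the smallest equivalent stochastically resolvable automaton has exactly $n!$ states. We also determine, up to a factor of $n$, how the size drops with the success probability $\lambda$: it lies between $n!/(n-\lceil\lambda(n-1)\rceil)!$ and $n!/(n-\lceil\lambda n\rceil)!$ (Theorem~\ref{thm:factorial}). For every fixed $\lambda>0$, blind resolution thus has the same worst-case cost, $2^{\Theta(n\log n)}$, as determinisation \cite{Safra}.

For the second row, we first construct GfM automata $\K_n$ with $3n+6$ states whose languages require $\Omega(2^{n/2}/n^{1/4})$ states in every probabilistic automaton (Theorem~\ref{thm:prob}). This holds under a very weak notion of correctness on finite Markov chains, and it extends to reward machines with limit-average rewards. The state reduction of Weinhuber et al.\ \cite{WDLST} turns a GfM automaton into a probabilistic automaton over a larger alphabet, whose letters still record the choices of the agent. Our bound shows that these choices cannot in general be left to chance without an exponential blow-up. We then show that memory is the only obstacle: every GfM B\"uchi automaton with $n$ states has an equivalent automaton with at most $(n+1)^2$ states on which a single resolver, with unbounded memory, works for all finite Markov chains (Theorem~\ref{thm:learn}).

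The automata $\K_n$ also settle the comparison with unambiguous automata, which are the other main tool for model checking Markov chains \cite{BKKMW}. Every B\"uchi automaton for their languages with at most countably many accepting runs per word has $\Omega(2^{n/2}/n^{1/4})$ states (Theorem~\ref{thm:amb}). This gives the converse of the second result of \cite{ST}. It also covers limit-deterministic automata \cite{CY,SEJK}, the form in which GfM automata are usually built.

Both families use four letters and $O(n)$ transitions. The language of $\T_n$ adds marks to the permutation language with which Kuperberg and Skrzypczak \cite{KS} separated GfG from deterministic co-B\"uchi automata. The automaton $\K_n$ combines two pattern matchers of the kind used in \cite{ST}.

\section{Preliminaries}

We write $[n]$ for $\{1,\ldots,n\}$, and $w_{<t}$ for the prefix of length $t$ of a word $w=w_0w_1\ldots$. The \emph{residual} of a language $\lang\subseteq\Sigma^\omega$ by a finite word $u$ is $u^{-1}\lang=\{w\mid uw\in\lang\}$.

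\subsection{Automata}

An \emph{automaton} $\A=(\Sigma,Q,q_0,\Delta,\mathcal F)$ has a finite alphabet $\Sigma$, a finite set $Q$ of states, an initial state $q_0$, a finite set $\Delta$ of transitions, each with a source, a letter, and a target, and a Muller condition $\mathcal F\subseteq 2^\Delta$. An infinite run is accepting if the set of transitions it takes infinitely often belongs to $\mathcal F$. This includes B\"uchi, parity, Rabin, Streett, and Emerson--Lei conditions, on states or on transitions. We write $\lang(\A)$ for the language of $\A$, and $\A_q$ for $\A$ with initial state $q$. Size always means the number of states.

A \emph{nondeterministic B\"uchi automaton} (NBA) accepts the runs that visit a given set of accepting states infinitely often. It is \emph{unambiguous} if every word has at most one accepting run, and \emph{countably ambiguous} if every word has at most countably many. It is \emph{limit-deterministic} if every state that is reachable from an accepting state has at most one transition per letter. An accepting run of a limit-deterministic NBA is determined by the word and a finite prefix of the run, so these automata are countably ambiguous.

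\subsection{MDPs and Their Product with Automata}

We use finite, state-labelled MDPs, as in \cite{STZ}. A Markov chain (MC) is an MDP with one action in each state. A path generates the sequence of labels of its states, and $\Pr_\M(\lang)$ is the probability that an MC $\M$ generates a word in $\lang$.

In a state $(s,q)$ of the product $\M\times\A$, a strategy selects an action of $s$ and a transition of $\A$ from $q$ on the label of $s$. The next state of $\M$ is drawn afterwards. If there is no such transition, the run is rejecting. We write $\PSyn_\A^\M$ for the supremum, over strategies in the product, of the probability of an accepting run. We write $\PSem_\A^\M$ for the supremum, over strategies in $\M$, of the probability of generating a word in $\lang(\A)$. Clearly $\PSyn_\A^\M\le\PSem_\A^\M$.

\begin{definition}[\cite{HPSSTW}]
An automaton $\A$ is \emph{GfM} if $\PSyn_\A^\M=\PSem_\A^\M$ for every finite MDP $\M$.
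\end{definition}

An NBA is GfM as soon as this equation holds for all finite MCs \cite[Theorem~3.1]{STZ}. We use two further standard facts \cite{BK}. A finite MC almost surely enters a bottom strongly connected component (BSCC), and then traverses each finite path of that BSCC with positive asymptotic frequency. A finite MDP with a B\"uchi objective has an optimal strategy that is deterministic and memoryless.

\subsection{Resolvers and Probabilistic Automata}

A \emph{resolver} for $\A$ reads a word letter by letter, and for each letter either extends a run of $\A$ by one transition or gives up. Its choices may depend on the letters read so far and on private coin tosses, but on nothing else. It \emph{succeeds} if it builds an infinite accepting run. It has \emph{$m$ memory states} if it draws the next transition and the next memory state from a distribution that depends only on the state of $\A$, the letter, and the current one of $m$ memory states.

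\begin{definition}
Let $0<\lambda\le1$. An automaton $\A$ is \emph{$\lambda$-resolvable} if it has a resolver that succeeds with probability at least $\lambda$ on every word in $\lang(\A)$. It is \emph{stochastically resolvable} if it is $1$-resolvable, and \emph{GfG} if a resolver without coin tosses witnesses this.
\end{definition}

For $\lambda=1$ this is the notion of \cite{HPT}. Unlike \cite{PPSTTY}, we do not require resolvers to be memoryless, which makes our lower bound stronger.

A \emph{probabilistic automaton} $\PA$ \cite{BGB} has an initial distribution and, for each state and letter, a distribution on the matching transitions. Probabilities may be arbitrary reals. We write $\PA(u)$ for the stochastic matrix of a finite word $u$. If $\PA$ has a Muller condition, its \emph{value} on an MC is the probability that it accepts the generated word. If it has real rewards on its transitions instead, we call it a \emph{reward machine}, and its value is the expected lower limit of the average reward.

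\begin{definition}
$\PA$ \emph{discerns} $\lang$ if its values on $\M_0$ and $\M_1$ differ whenever $\M_0$ and $\M_1$ are finite MCs with $\Pr_{\M_0}(\lang)=0$ and $\Pr_{\M_1}(\lang)=1$.
\end{definition}

An automaton that recognises $\lang$ with positive probability, almost surely, or above a threshold discerns $\lang$. So does one whose value on every finite MC $\M$ is at distance less than $\frac12$ from $\Pr_\M(\lang)$.

\section{Outline}

In Section~\ref{sec:res}, the letters permute $n$ tracks, and a word is accepted if some track is marked infinitely often and cut finitely often. An agent who knows the MC can wait until it is clear which track to follow. A blind resolver has to follow many at once. We first show that an accepting run must eventually store the positions of a set of tracks that contains a successful one. We then build a word on which, at every step, the successful track appears to be one that the resolver is unlikely to be following.

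In Section~\ref{sec:prob}, the input consists of blocks, each with a set $S$ followed by a set $T$, the key. A word is accepted if the key changes infinitely often, or if eventually $S$ meets $T$ in every block. The second condition needs foresight. However, the agent only has to check it when the key is constant, and then she can predict it. A probabilistic automaton with $N$ states sees a distribution of sets $S$ only through $O(N^2)$ averages. If $N$ is small, two distributions with disjoint supports have the same averages, and a suitable key tells them apart. The same idea applies to countably ambiguous automata.

In Section~\ref{sec:learn}, we allow a GfM automaton to restart finitely often. A resolver can then try out countably many hypotheses about the input. We show that, on a finite MC, one of them is almost surely right whenever the word is in the language.

\section{GfM vs Stochastic Resolvability}\label{sec:res}

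\subsection{The Language $\Ltr$ and the GfM NBA $\T_n$}

Let $n\ge2$ and $\Sigma=\{\rot,\swp,\cut,\mrk\}$. Each letter $\sigma$ acts on the \emph{positions} $[n]$ by a permutation $\pi_\sigma$. The letter $\rot$ maps $i$ to $i+1$ cyclically, $\swp$ swaps $1$ and $2$, and $\cut$ and $\mrk$ act as the identity. For a finite word $u$, the permutation $\pi_u$ applies the letters of $u$ in order. Every permutation is $\pi_u$ for some $u\in\{\rot,\swp\}^*$.

On a word $w$, \emph{track} $i\in[n]$ is at position $\pi_{w_{<t}}(i)$ at time $t$. The track at position $1$ is \emph{cut} at time $t$ if $w_t=\cut$, and \emph{marked} if $w_t=\mrk$. We define
\[
\Ltr=\{w\in\Sigma^\omega\mid\text{some track is marked infinitely often and cut finitely often}\}.
\]

The NBA $\T_n$ has the states $q_0,1,\ldots,n,f$, where only $f$ is accepting. The state $q_0$ loops on all letters and can also move to $f$ on $\mrk$. A state $i\in[n]$ moves to $\pi_\sigma(i)$ on $\sigma$, except that $1$ moves to $f$ on $\mrk$ and has no transition on $\cut$. The state $f$ has the same successors as $1$.

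\begin{lemma}\label{lem:tn}
$\T_n$ recognises $\Ltr$ and is GfM.
\end{lemma}

\begin{proof}
A run that leaves $q_0$ follows the track that has just been marked. It blocks when this track is cut, and visits $f$ exactly when it is marked. This gives the language.

Let $\M$ be a finite MC, and extend its states by the permutation of the word generated so far. The result is a finite MC whose state determines which track, if any, is being cut or marked. Almost every path enters a BSCC, and almost surely its word is in $\Ltr$ exactly if some track is marked but never cut in that BSCC. The strategy waits in $q_0$ until a BSCC is entered. If there is such a track, it moves to $f$ at the next mark on that track. It produces an accepting run with probability $\Pr_\M(\Ltr)$.
\end{proof}

\subsection{What an Accepting Run Has to Store}

The next lemma recombines the loops of an accepting run, as is usual in lower bounds for $\omega$-automata (cf.\ \cite{Loding}).

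\begin{lemma}\label{lem:store}
Let $\A$ be an automaton with $\lang(\A)\subseteq\Ltr$, and let $p_0,p_1,\ldots$ be the states of an accepting run on $w$. There are a time $t_0$ and a set $O$ of tracks such that
\begin{enumerate}
\item no track in $O$ is cut from time $t_0$ on,
\item some track in $O$ is marked infinitely often, and
\item for all $t,t'\ge t_0$ with $p_t=p_{t'}$, we have $\pi_{w_{<t}}(O)=\pi_{w_{<t'}}(O)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E$ be the set of transitions that the run takes infinitely often, and let $t_0$ be a time from which it takes no others. The transitions in $E$ form a strongly connected graph. We call a closed walk in $E$ \emph{neutral} if its label acts as the identity. Every closed walk has a neutral power.

Consider the graph $H$ with an edge $(p,i)\to(p',\pi_\sigma(i))$ for each transition in $E$ from $p$ to $p'$ on $\sigma$ and each $i\in[n]$. This edge is a \emph{cut edge} if $i=1$ and $\sigma=\cut$, and a \emph{mark edge} if $i=1$ and $\sigma=\mrk$. Every transition in $E$ lies on a neutral walk, so every edge of $H$ lies on a cycle. Hence no edge connects two different strongly connected components of $H$.

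We claim that some component has a mark edge and no cut edge. Suppose not. For each position $i$ such that the component of $(p_{t_0},i)$ has a cut edge, take a closed walk in $H$ from $(p_{t_0},i)$ through that edge, project it to $E$, and pass to a neutral power. Concatenate all these walks with a neutral walk from $p_{t_0}$ that uses all of $E$. Now follow the given run up to time $t_0$, and then repeat the concatenation forever.

The new run takes exactly the transitions in $E$ infinitely often, so it is accepting. From time $t_0$ on, each track of its word stays in one component of $H$. If that component has a cut edge, the track is cut in every repetition. Otherwise the component has no mark edge, and the track is not marked again. The word is therefore not in $\Ltr$, a contradiction.

Let $C$ be a component as claimed, and let $O$ be the set of tracks $i$ with $(p_{t_0},\pi_{w_{<t_0}}(i))\in C$. Tracks never change their component, so
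\[
\pi_{w_{<t}}(O)=\{j\mid (p_t,j)\in C\}\qquad\text{for all }t\ge t_0.
\]
This gives (3), and it gives (1) because $C$ has no cut edge. The transition underlying a mark edge of $C$ is taken infinitely often, and each time it marks a track in $O$. This gives (2).
\end{proof}

We apply the lemma to words that are built from $n-1$ blocks. Fix a word $z\in\{\rot,\swp\}^*$ that acts as the identity and whose prefixes realise all $n!$ permutations. The words $m_i=\rot^{\,n+1-i}\,\mrk\,\rot^{\,i-1}$ and $c_i=\rot^{\,n+1-i}\,\cut\,\rot^{\,i-1}$ act as the identity. They mark and cut, respectively, the track that starts them at position $i$. For $j\in[n-1]$, put
\[
b_j=z\,m_j\,c_{j+1}\cdots c_n .
\]
For a finite or infinite sequence $\alpha=\alpha_1\alpha_2\ldots$ over $[n-1]$, put $b_\alpha=b_{\alpha_1}b_{\alpha_2}\cdots$.

Let $\alpha$ be finite and nonempty. A run on $b_\alpha$ \emph{watches} $j$ if there is a set $O$ of tracks with $j\in O\subseteq[j]$ such that, throughout the last block, the state of the run determines the set of positions of $O$. That is, these sets agree at any two times in the last block at which the states agree.

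\begin{lemma}\label{lem:count}
If a run of $\A$ watches $k$ different indices, then $\A$ has at least $n!/(n-k)!$ states.
\end{lemma}

\begin{proof}
Let $j_1<\dots<j_k$ be the indices, with sets $O_1,\ldots,O_k$, and let $W_i=O_1\cup\dots\cup O_i$. Then $j_i\in W_i\subseteq[j_i]$, so
\[
\emptyset\subsetneq W_1\subsetneq\dots\subsetneq W_k\subsetneq[n].
\]
This chain splits $[n]$ into $k+1$ nonempty parts, say of sizes $n_0,\ldots,n_k$. While the run reads $z$ in the last block, the tracks go through all permutations. The positions of $(W_1,\ldots,W_k)$ therefore take $n!/(n_0!\cdots n_k!)$ values, and the state determines the value. Finally, $n_0!\cdots n_k!\le(n-k)!$, because $a!\,b!\le(a+b-1)!$ for $a,b\ge1$.
\end{proof}

\subsection{GfM More Succinct Than Resolvable}

\begin{theorem}\label{thm:factorial}
Let $n\ge2$.
\begin{enumerate}
\item Every $\lambda$-resolvable automaton for $\Ltr$ has at least $n!/(n-k)!$ states, where $k=\lceil\lambda(n-1)\rceil$.
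\item For every $k\in[n]$, there is a $\frac kn$-resolvable Rabin automaton for $\Ltr$ with $n!/(n-k)!$ states.
\end{enumerate}
In particular, the smallest stochastically resolvable automaton for $\Ltr$ has exactly $n!$ states.
\end{theorem}

\begin{proof}
(1) Fix a resolver that witnesses $\lambda$-resolvability. For a finite nonempty sequence $\alpha$, let $P_j(\alpha)$ be the probability that it builds a run on $b_\alpha$ that watches $j$.

Let $\alpha$ be infinite, and let $j$ be the least index that occurs infinitely often in it. On $b_\alpha$, the tracks that are cut finitely often are exactly those in $[j]$, and $j$ is the only one of them that is marked infinitely often. Thus $b_\alpha\in\Ltr$, and for every accepting run on $b_\alpha$ the set $O$ from Lemma~\ref{lem:store} satisfies $j\in O\subseteq[j]$. The prefix of such a run on the first $\ell$ blocks therefore watches $j$ for all large $\ell$. The distribution of this prefix does not depend on later letters, so Fatou's lemma gives
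\begin{equation}\label{eq:fatou}
\liminf_{\ell\to\infty}P_j(\alpha_1\ldots\alpha_\ell)\ \ge\ \lambda .
\end{equation}

Put $\theta=(k-1)/(n-1)$, so that $\theta<\lambda$. We claim that some finite nonempty $\alpha$ has $P_j(\alpha)>\theta$ for all $j\in[n-1]$ at once. Suppose not. Then we can define an infinite sequence by starting with $\alpha_1=1$ and choosing as $\alpha_{\ell+1}$ an index $j$ with $P_j(\alpha_1\ldots\alpha_\ell)\le\theta$. The least index that occurs infinitely often in this sequence violates \eqref{eq:fatou}.

For $\alpha$ as claimed, the expected number of watched indices exceeds $(n-1)\theta=k-1$. Some run therefore watches at least $k$ indices, and Lemma~\ref{lem:count} applies.

(2) The states are the tuples $(i_1,\ldots,i_k)$ of distinct positions, one of which is chosen as initial. We call the entries \emph{slots}. There is a transition between any two states on every letter. A transition from $(i_1,\ldots,i_k)$ to $(i'_1,\ldots,i'_k)$ on $\sigma$ \emph{resets} slot $h$ if $i'_h\ne\pi_\sigma(i_h)$, or if $i_h=1$ and $\sigma=\cut$. It \emph{marks} slot $h$ if $i_h=1$ and $\sigma=\mrk$. A run is accepting if some slot is marked infinitely often and reset finitely often. Such a slot eventually follows a single track, so only words in $\Ltr$ are accepted.

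The resolver keeps a latest appearance record \cite{GH}: a list of all tracks, in which a track moves to the end whenever it is cut. Each track that is cut finitely often eventually has a constant rank in this list. The resolver initially draws a set of $k$ ranks uniformly at random, and always fills the slots with the positions of the tracks that have these ranks. On a word in $\Ltr$, the final rank of a given successful track is drawn with probability $k/n$, and then the run is accepting.

For $\lambda=1$, the bounds from (1) and from (2) with $k=n$ are both $n!$.
\end{proof}

We have $n!/(n-k)!\ge k!$, and every NBA with $n$ states has an equivalent deterministic Rabin automaton with $2^{O(n\log n)}$ states \cite{Safra}. With Lemma~\ref{lem:tn}, we obtain:

\begin{corollary}
For every fixed $\lambda\in(0,1]$, translating GfM NBAs with $n$ states to $\lambda$-resolvable automata takes $2^{\Theta(n\log n)}$ states in the worst case. This holds even for limit-deterministic GfM NBAs over four letters.
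\end{corollary}

\section{GfM vs Probabilistic and Unambiguous Automata}\label{sec:prob}

The words that defeat a resolver in Section~\ref{sec:res} need not come from a finite MC. In this section, we use finite MCs only.

\subsection{The Language $\Lkey$ and the GfM NBA $\K_n$}

Let $n\ge2$, $\Gamma=\{0,1,a\}$, and $\Sigma=\Gamma\cup\{\$\}$. A word $w$ has a \emph{change} at time $t$ if $w_t=1$ and $w_{t+2n+1}\ne1$. A \emph{hit} is a word in $H_n=\Gamma^*\,a\,\Gamma^{n-1}\,1\,\Gamma^*$. We define
\[
\Lkey=\{w\in\Sigma^\omega\mid w\text{ has infinitely many changes}\}\ \cup\ \Sigma^*\$(H_n\$)^\omega .
\]

The NBA $\K_n$ is shown in Figure~\ref{fig:kn}. It has $3n+6$ states, of which $f$ and $g$ are accepting. The initial state $q_0$ loops on all letters, and can also move to $d_1$ on $1$ and to $g$ on $\$$.
\begin{itemize}
\item In the upper part, $d_i$ moves to $d_{i+1}$ on every letter for $i\le2n$. The state $d_{2n+1}$ moves to $q_0$ on $1$ and to $f$ on all other letters. The state $f$ moves to $q_0$ on every letter.
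\item In the lower part, both $g$ and $h_0$ move to $h_0$ on $\Gamma$, and can also move to $h_1$ on $a$. The state $h_i$ moves to $h_{i+1}$ on $\Gamma$ for $1\le i<n$, and $h_n$ moves to $h_{n+1}$ on $1$. The state $h_{n+1}$ loops on $\Gamma$ and moves to $g$ on $\$$.
\end{itemize}

\begin{figure}[t]
\centering
\begin{tikzpicture}[->,auto,initial text={},every state/.style={minimum size=10mm,inner sep=1pt}]
\node[state,initial] (q) at (0,0) {$q_0$};
\node[state] (d1) at (2.2,1.6) {$d_1$};
\node (dd) at (4.4,1.6) {$\cdots$};
\node[state] (dn) at (6.6,1.6) {$d_{2n+1}$};
\node[state,accepting] (f) at (9.4,0) {$f$};
\node[state,accepting] (g) at (0,-2.2) {$g$};
\node[state] (h0) at (2.2,-2.2) {$h_0$};
\node[state] (h1) at (4.2,-2.2) {$h_1$};
\node (hd) at (5.8,-2.2) {$\cdots$};
\node[state] (hn) at (7.4,-2.2) {$h_n$};
\node[state] (hm) at (9.4,-2.2) {$h_{n+1}$};
\path (q) edge[loop above] node {$\Sigma$} (q)
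 (q) edge node {$1$} (d1)
 (d1) edge node {$\Sigma$} (dd)
 (dd) edge node {$\Sigma$} (dn)
 (dn) edge node {$0,a,\$$} (f)
 (dn) edge node[pos=.3] {$1$} (q)
 (f) edge node[pos=.3] {$\Sigma$} (q)
 (q) edge node[swap] {$\$$} (g)
 (g) edge node {$\Gamma$} (h0)
 (g) edge[bend right=28] node[swap,pos=.8] {$a$} (h1)
 (h0) edge[loop above] node {$\Gamma$} (h0)
 (h0) edge node {$a$} (h1)
 (h1) edge node {$\Gamma$} (hd)
 (hd) edge node {$\Gamma$} (hn)
 (hn) edge node {$1$} (hm)
 (hm) edge[loop above] node {$\Gamma$} (hm)
 (hm) edge[bend left=36] node {$\$$} (g);
\end{tikzpicture}
\caption{The GfM NBA $\K_n$. The upper part detects changes, and the lower part checks hits.}
\label{fig:kn}
\end{figure}

\begin{lemma}\label{lem:kn}
$\K_n$ recognises $\Lkey$ and is GfM.
\end{lemma}

\begin{proof}
A word has a run that visits $f$ infinitely often exactly if it has infinitely many changes. It has a run that visits $g$ infinitely often exactly if it is in $\Sigma^*\$(H_n\$)^\omega$. This gives the language. For the GfM property, we combine two ways of making the choices.

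The \emph{coin rule} never moves to $g$, and tosses a fair coin whenever it reads $1$ in $q_0$. Every state of the upper part leads to $q_0$ within $2n+2$ steps. Hence a change at time $t$ is followed to $f$ with probability at least $2^{-(2n+3)}$, whatever happened up to time $t-(2n+2)$. By the conditional Borel--Cantelli lemma, the coin rule succeeds almost surely on every word with infinitely many changes.

The \emph{forecast rule from time $k$}, for $k>n$, stays in $q_0$ until the first $\$$ after time $k$ and then moves to $g$. When it reads $a$ in $g$ or $h_0$ at time $t$, it moves to $h_1$ exactly if $w_{t-n-1}=1$.

Let $w\in\Lkey$ have finitely many changes. In each residue class modulo $2n+1$, the letters of $w$ are eventually all $1$ or eventually all different from $1$. For large $t$, we thus have $w_{t-n-1}=1$ exactly if $w_{t+n}=1$. For large $k$, each segment between consecutive letters $\$$ after time $k$ is a hit, and the rule selects the first $a$ in it that is followed by a $1$ at distance $n$. In a hit, some $a$ has this $1$ inside the segment, and so the first one has, too. The run therefore reaches $h_{n+1}$ within the segment and returns to $g$. Hence the forecast rule succeeds on $w$ for all large $k$.

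Now let $\M$ be a finite MC. The $k$-th strategy waits in $q_0$ until time $k$. If $\M$ is then in a BSCC that can generate a change, it uses the coin rule. Otherwise it uses the forecast rule from time $k$. Almost every path enters a BSCC, and it has infinitely many changes exactly if this BSCC can generate one. On almost every path whose word is in $\Lkey$, the $k$-th strategy therefore succeeds almost surely for all large $k$. Fatou's lemma gives $\PSyn_{\K_n}^\M\ge\Pr_\M(\Lkey)$.
\end{proof}

\subsection{Two Markov Chains with the Same Averages}

For $S,T\subseteq[n]$, let $x_S\in\{0,a\}^n$ have $a$ exactly at the positions in $S$, and let $y_T\in\{0,1\}^n$ have $1$ exactly at the positions in $T$. Put $u_S=\$x_S$. We call $u_Sy_T$ a \emph{block} with \emph{key} $T$. It has length $2n+1$, so a sequence of blocks with the same key has no change. Moreover, $x_Sy_T$ is a hit exactly if $S\cap T\ne\emptyset$.

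Let $\mathcal S$ be the family of all subsets of $[n]$ of size $\lfloor n/2\rfloor$, and let
\[
\beta_n=|\mathcal S|=\binom{n}{\lfloor n/2\rfloor}=\Theta(2^n/\sqrt n).
\]
For a distribution $\mu$ on $\mathcal S$, let $\M(\mu,T)$ be a finite MC that generates $u_{S_1}y_T\,u_{S_2}y_T\cdots$, where the $S_i$ are drawn independently from $\mu$. Its word is in $\Lkey$ with probability $1$ if every set in the support of $\mu$ meets $T$, and with probability $0$ otherwise.

The next lemma is an application of Radon's theorem on convex hulls.

\begin{lemma}\label{lem:radon}
Let $\varphi\colon\mathcal S\to\mathbb R^d$ with $d+1<\beta_n$. There are distributions $\mu_0,\mu_1$ on $\mathcal S$ and a key $T$ such that $\E_{\mu_0}[\varphi]=\E_{\mu_1}[\varphi]$, some set in the support of $\mu_0$ is disjoint from $T$, and every set in the support of $\mu_1$ meets $T$.
\end{lemma}

\begin{proof}
The vectors $(\varphi(S),1)$ are linearly dependent. So there are reals $c_S$, not all zero, with $\sum_Sc_S\varphi(S)=0$ and $\sum_Sc_S=0$. Normalising the positive and the negative part of $c$ gives distributions $\mu_0$ and $\mu_1$ with disjoint supports and the same average of $\varphi$. Take $S_0$ in the support of $\mu_0$, and put $T=[n]\setminus S_0$. Every other set in $\mathcal S$ has the same size as $S_0$, so it meets $T$.
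\end{proof}

\subsection{GfM More Succinct Than Probabilistic}

\begin{theorem}\label{thm:prob}
Let $\PA$ be a probabilistic Muller automaton or a reward machine with $N$ states. If $\PA$ discerns $\Lkey$, then $3N^2+1\ge\beta_n$, and so $N\in\Omega(2^{n/2}/n^{1/4})$.
\end{theorem}

\begin{proof}
We define $\varphi\colon\mathcal S\to\mathbb R^{d}$ with $d\le3N^2$ such that the value of $\PA$ on $\M(\mu,T)$ depends only on $\E_\mu[\varphi]$ and $T$. If $3N^2+1<\beta_n$, Lemma~\ref{lem:radon} then gives two MCs that show that $\PA$ does not discern $\Lkey$.

The first $N^2$ coordinates of $\varphi(S)$ are the entries of $\PA(u_S)$. The states of $\PA$ at the boundaries between blocks form a finite MC with the transition matrix $\E_\mu[\PA(u_S)]\,\PA(y_T)$. These coordinates and $T$ thus determine its BSCCs, their stationary distributions, and the probabilities of reaching them.

Suppose that $\PA$ has a Muller condition. For all states $p,q$ and $\sigma\in\{0,a\}$, we add a coordinate for the probability that $\PA$, when it reads $u_S$ from $p$, reads $\sigma$ in $q$ at some point. This gives $d=3N^2$. In a BSCC $C$ of the boundary chain, the transitions that are taken infinitely often are almost surely those that have positive probability in a block that starts in $C$. For the letter $\$$, they are determined by $C$. For the letters of $x_S$, they are determined by $C$ and the averages of the added coordinates. For the letters of $y_T$, they are determined by $C$, the matrix $\E_\mu[\PA(u_S)]$, and $T$. So $\E_\mu[\varphi]$ and $T$ determine which BSCCs are accepting, and hence the value.

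Suppose that $\PA$ is a reward machine. For each state $p$, we add a coordinate for the expected total reward on $u_S$ from $p$. This gives $d=N^2+N$. Then $\E_\mu[\varphi]$ and $T$ determine the expected reward of a block from each state. In a BSCC of the boundary chain, the average reward converges almost surely to the stationary mean of these rewards, divided by $2n+1$. Again, the value is determined.
\end{proof}

The bound also applies to resolvers, even if they are told a little about the MC. A choice among $K$ resolvers amounts to $\log_2K$ bits of such information.

\begin{corollary}\label{cor:advice}
Let $\A$ be an automaton for $\Lkey$ with $N$ states, and let there be $K$ resolvers for $\A$ with $m$ memory states each. Suppose that, on every finite MC $\M$ with $\Pr_\M(\Lkey)=1$, one of them succeeds with positive probability. Then $KNm\in\Omega(2^{n/2}/n^{1/4})$.
\end{corollary}

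\begin{proof}
Consider the probabilistic automaton that selects one of the resolvers uniformly at random and simulates it. It inherits the Muller condition of $\A$, and it has $KNm+1$ states, including a rejecting sink for giving up. Its value on a finite MC $\M$ is positive if $\Pr_\M(\Lkey)=1$, and $0$ if $\Pr_\M(\Lkey)=0$. Theorem~\ref{thm:prob} applies.
\end{proof}

\subsection{GfM More Succinct Than Unambiguous}

In an unambiguous automaton, powers of an averaged transition matrix measure the probability that a path exists. This observation underlies the algorithm of Baier et al.\ \cite{BKKMW}. It lets us use Lemma~\ref{lem:radon} once more.

\begin{theorem}\label{thm:amb}
If a countably ambiguous NBA with $N$ states recognises $\Lkey$, then $N^2+1\ge\beta_n$.
\end{theorem}

\begin{proof}
We may assume that all states are reachable. Call a strongly connected component \emph{final} if it contains an accepting state. Two distinct paths in a final component cannot have the same label and the same end points (cf.\ \cite{LP}). Otherwise, we could extend them to two distinct loops with the same label at an accepting state, and obtain a word with uncountably many accepting runs.

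For a nonempty word $u$, let $M(u)[p,q]$ be the number of paths from $p$ to $q$ on $u$ if $p$ and $q$ lie in the same final component, and $0$ otherwise. All entries are $0$ or $1$, and $M(uv)=M(u)M(v)$.

Suppose that $N^2+1<\beta_n$, and apply Lemma~\ref{lem:radon} to $\varphi(S)=M(u_S)$. With $B_S=M(u_Sy_T)$, we get
\[
\E_{\mu_0}[B_S]=\E_{\mu_1}[B_S]=:\bar B .
\]
Let $G$ be the graph on the states that has an edge from $p$ to $q$ if $\bar B[p,q]>0$.

Almost every word of $\M(\mu_1,T)$ has an accepting run. This run eventually stays in a final component, and its states at block boundaries eventually stay in one strongly connected component of $G$. By countable additivity, there are a component $D$ of $G$, an index $i_0$, and $\gamma>0$ with the following property. With probability $\gamma$, some accepting run is in $D$ at all block boundaries from the $i_0$-th on. In particular, some block with key $T$ labels a path between two states of $D$ that visits an accepting state.

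Write $B^D$ for the restriction of a matrix $B$ to $D\times D$, and $\|B\|$ for the sum of its entries. The blocks are independent and identically distributed. Under $\mu_1$, the integer matrix $B^D_{S_1}\cdots B^D_{S_k}$ is therefore nonzero with probability at least $\gamma$. Taking expectations gives
\begin{equation}\label{eq:gamma}
\|(\bar B^D)^k\|\ge\gamma\qquad\text{for all }k\ge1 .
\end{equation}

Now let $S_0$ be a set in the support of $\mu_0$ that is disjoint from $T$. We claim that $B_{S_0}^D=0$. Otherwise, the block $u_{S_0}y_T$ labels a path between two states of $D$. As $D$ is strongly connected in $G$, we can extend this path to a loop that reads only blocks with key $T$ and visits an accepting state. Reaching this loop and repeating it gives an accepted word with finitely many changes and infinitely many segments $x_{S_0}y_T\notin H_n$. This word is not in $\Lkey$, a contradiction.

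Every product $B^D_{S_1}\cdots B^D_{S_k}$ is bounded entrywise by the restriction of $B_{S_1}\cdots B_{S_k}$, so its entries are at most $1$. It vanishes if some $S_i$ is $S_0$. Taking expectations under $\mu_0$ gives
\[
\|(\bar B^D)^k\|\le N^2\,(1-\mu_0(S_0))^k ,
\]
which contradicts \eqref{eq:gamma} for large $k$.
\end{proof}

With Lemma~\ref{lem:kn} and the lower bound of \cite{ST} for translating unambiguous automata to GfM automata, we obtain:

\begin{corollary}
GfM NBAs are exponentially more succinct than unambiguous, finitely ambiguous, and limit-deterministic NBAs. In particular, GfM NBAs and unambiguous NBAs are each exponentially more succinct than the other.
\end{corollary}

\section{GfM vs Learning Resolvers}\label{sec:learn}

Theorem~\ref{thm:factorial} requires success on all words, and Corollary~\ref{cor:advice} counts the memory of the resolver. We now show that the gap becomes polynomial once both restrictions are lifted. Throughout this section, $\G$ is a GfM NBA with $n$ states and language $\lang$.

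\subsection{Adding Restarts}

We first bound the number of residuals. The argument is close to the one that \cite{ST} uses for its lower bound on GfM automata.

\begin{lemma}\label{lem:residuals}
$\lang$ has at most $n+1$ residuals.
\end{lemma}

\begin{proof}
We show that every nonempty residual $u^{-1}\lang$ is the language of a state. It is the union of the languages $\lang(\G_q)$ over the states $q$ that are reachable on $u$. Suppose that each of them is strictly smaller, and choose an ultimately periodic word $v_q\in u^{-1}\lang\setminus\lang(\G_q)$ for each such $q$. Consider the finite MC that generates $u$ and then one of the $v_q$, selected uniformly at random. It generates a word in $\lang$ surely. A strategy in the product commits to a state $q$ before the selection, and fails if $v_q$ is selected. This contradicts that $\G$ is GfM.
\end{proof}

We define an automaton $\R$ whose states are the pairs $(R,q)$, where $R$ is a residual of $\lang$, and $q$ is either $\bot$ or a state of $\G$ with $\lang(\G_q)\subseteq R$. The initial state is $(\lang,\bot)$. On a letter $\sigma$, there is a transition from $(R,q)$ to every state of the form $(\sigma^{-1}R,q')$. It is a \emph{restart} unless $\G$ has a transition from $q$ to $q'$ on $\sigma$. A run is accepting if it restarts finitely often and its second component is an accepting state of $\G$ infinitely often. This is a Rabin condition with one pair.

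By Lemma~\ref{lem:residuals}, $\R$ has at most $(n+1)^2$ states. After its last restart, an accepting run of $\R$ follows an accepting run of $\G$ from a state whose language is contained in the current residual. Conversely, $\R$ can copy every run of $\G$ from the first letter on. So $\lang(\R)=\lang$.

\subsection{Hypotheses}

A \emph{guide} is a finite deterministic transition system over $\Sigma$, possibly incomplete, with an initial state. Its states are labelled with states of $\G$ in such a way that each of its transitions projects to a transition of $\G$ on the same letter. A state of the guide is \emph{accepting} if its label is.

A \emph{hypothesis} consists of a guide, a start time $t\ge0$, and an integer $c\ge1$. It \emph{holds} on a word $w$ if
\begin{enumerate}
\item the label $q$ of the initial state of the guide satisfies $\lang(\G_q)\subseteq(w_{<t})^{-1}\lang$,
\item the guide has an infinite run on $w_tw_{t+1}\ldots$, and
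\item for every $k\ge1$, at least $k$ of the first $ck$ steps of this run enter an accepting state.
\end{enumerate}
Up to isomorphism, there are countably many hypotheses. A hypothesis that does not hold on $w$ is \emph{refuted} by a finite prefix of $w$ of length at least $t$, on which one of the three conditions visibly fails.

\begin{lemma}\label{lem:hyp}
Let $\M$ be a finite MC. For almost every path of $\M$ whose word is in $\lang$, some hypothesis holds on this word.
\end{lemma}

\begin{proof}
Let $\D$ be a deterministic Rabin automaton for $\lang$ \cite{Safra}. Each state of the MC $\M\times\D$ determines a transition of $\D$. Almost every path whose word is in $\lang$ enters a BSCC $B$ of $\M\times\D$ whose transitions of $\D$ form an accepting set. Fix a finite path to a state $b$ of such a BSCC, and let $u$ be the word generated before $b$. There are countably many such paths, so it suffices to treat the continuations of this one.

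We first replace $B$ by an MC whose state can be read off the letters. Let $X$ be the set of nonempty words that are generated by finite paths from $b$. For $v\in X$, let $Z_v\subseteq B$ be the set of last states of these paths. All states in $Z_v$ carry the last letter of $v$ and the same state of $\D$. Let $\M'$ be the finite MC that generates $u$ and then moves to $\{b\}$. From $Z_v$, it moves uniformly at random to one of the sets $Z_{v\sigma}$ with $v\sigma\in X$. Distinct successors of a state of $\M'$ carry distinct letters.

After $u$, the run of $\D$ on a word of $\M'$ takes only transitions that occur in $B$. From every state $Z$ of $\M'$, each of these transitions can be reached, by following a path in $B$ from an element of $Z$. Almost surely, all of them are therefore taken infinitely often, and $\Pr_{\M'}(\lang)=1$.

As $\G$ is GfM, some deterministic memoryless strategy in $\M'\times\G$ produces an accepting run almost surely. It defines a guide. The initial state is labelled with the state $q$ that the strategy reaches on $u$, so $\lang(\G_q)\subseteq u^{-1}\lang$. The other states are the reachable pairs $(Z,q')$, where $Z$ is the state of $\M'$ whose letter has just been read and $q'$ is the state of $\G$ after reading it. This guide has three properties:
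\begin{itemize}
\item it can read every word in $X$ from its initial state;
\item every word that labels one of its paths is generated by a path in $B$; and
\item from each of its states, a nonempty path leads to an accepting state, because the strategy succeeds almost surely.
\end{itemize}
Conditions (1) and (2) thus hold with $t=|u|$ on every continuation.

For (3), we construct a nonempty word $v$, generated by a path in $B$, such that every path of the guide on $v$ enters an accepting state. Start with the empty word and treat the states of the guide in turn. If the current word can be read from the state at hand, append a nonempty word that leads from the end of that path to an accepting state. Otherwise, leave it unchanged. After each extension, the word labels a path of the guide, and so it is generated by a path in $B$. The final word $v$ is as required.

Almost surely, $v$ occurs with positive asymptotic frequency in the continuation. The number of visits of the guide to accepting states then grows at least linearly, and (3) holds for all sufficiently large $c$.
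\end{proof}

\begin{theorem}\label{thm:learn}
For every GfM NBA $\G$ with $n$ states, there is an equivalent Rabin automaton $\R$ with one pair and at most $(n+1)^2$ states, together with a resolver without coin tosses, such that the following holds. For every finite MC, the resolver succeeds on almost every generated word that is in $\lang(\G)$.
\end{theorem}

\begin{proof}
We use identification by enumeration \cite{Gold}. Fix an enumeration of the hypotheses. After reading a word $u$, the resolver considers the first hypothesis that $u$ does not refute. There is one, since start times are unbounded. If its start time exceeds $|u|$, the resolver moves to $(u^{-1}\lang,\bot)$. Otherwise it moves to $(u^{-1}\lang,q)$, where $q$ is the label of the current state of the guide. This is a state of $\R$, because the inclusion in condition (1) is preserved along transitions of $\G$.

Suppose that some hypothesis holds on the input word. The finitely many hypotheses before the first such one are eventually refuted, and the resolver then follows its guide forever. It restarts finitely often, and by (3) its run is accepting. Lemma~\ref{lem:hyp} completes the proof.
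\end{proof}

A finite MDP has an optimal finite-memory strategy for $\lang$ (see the proof of \cite[Theorem~3.1]{STZ}), and this strategy induces a finite MC. Hence $\R$ is GfM, and the same resolver serves for all finite MDPs.

\section{Conclusion}

Knowing the MDP is a source of succinctness in its own right. Giving it up costs $2^{\Theta(n\log n)}$ states in the worst case if the resolver has to succeed with a fixed positive probability on every word of the language. If only finite Markov chains matter, it costs quadratically many states, but the product of states and resolver memory can be exponential. The automata that witness the latter gap are also exponentially smaller than all equivalent probabilistic, unambiguous, and limit-deterministic automata.

We have not determined the exact worst-case growth of this product: our bounds are $2^{\Omega(n)}$ and, from determinisation, $2^{O(n\log n)}$. Also, unlike the languages that separate GfM from GfG in \cite{ST}, ours are not recognised by deterministic B\"uchi automata. We leave open whether the gap to probabilistic automata persists for languages that are.

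\end{document}
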